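\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Stein's Method of Moments:\\ A Short Proof of Efficiency and of Convergence to the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments estimates a parameter by solving an empirical Stein identity. Ebner, Fischer, Gaunt, Picker and Swan showed that, for suitable data-dependent test functions, the resulting estimator is asymptotically efficient, and that iterating the construction leads to the maximum likelihood estimator. We derive both results, together with their theorems on existence, consistency and asymptotic normality, from one elementary lemma. The lemma linearises the estimating equation at a single point, so the update map of the iteration is never constructed or differentiated, and no random matrix is inverted. Convergence of the iteration then takes a few lines and comes with a geometric rate. It requires a Jacobian to be invertible only at the true parameter, instead of throughout a compact set.
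\end{abstract}

\section{Introduction}

A common way to approach a difficult likelihood equation is to freeze the parameter in its complicated part and to solve for the parameter in what remains. \emph{Stein's Method of Moments} (SMOM), introduced by Ebner, Fischer, Gaunt, Picker and Swan \cite{smom}, offers a systematic way of doing so. The score is written as a Stein operator applied to a test function, and the parameter is frozen inside the test function. In many models the remaining equation is linear. The two central theorems of \cite{smom} state that one such step from a $\sqrt n$-consistent estimator is asymptotically efficient \cite[Theorem 3.10]{smom}, and that repeated steps from a fixed starting value converge to the maximum likelihood estimator (MLE) with probability tending to one \cite[Theorem 3.15]{smom}. SMOM has since been adapted to discrete distributions \cite{fischer} and related to score matching \cite{kume,nagai}.

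Two-step and iterated estimators have a substantial general theory. We refer to \cite[Section 6]{newey} for the former, and to \cite{dominitz} (asymptotic contractions), \cite{jiang} (longitudinal data) and \cite{hansenlee} (generalised method of moments) for the latter. The convergence proof in \cite{smom} is modelled on \cite[Lemma 3]{dominitz}. It assembles the update map from local implicit functions and differentiates it. It then shows that the derivative is small on a whole compact set, by comparing four matrix-valued integrals and bounding inverses of random matrices uniformly. Efficiency is proved separately by a Taylor expansion with two integral remainders, and asymptotic normality for fixed test functions by the delta method.

In this paper, we work with the estimating equation and dispense with its solution map. The Stein identity holds at the true parameter for every test function, and this has two consequences. First, all iterates after the starting value are already close to the true parameter, so only one point of linearisation is needed. Second, at that point the limiting equation is insensitive to the frozen parameter. Lemma \ref{lem} records these facts, and all five limit theorems for estimators in \cite{smom} follow from it. The complete argument is in Appendix \ref{app_proofs}. Two conventions that are implicit in the proofs of \cite{smom} are made explicit here: two derivatives are interchanged (Remark \ref{rem_interchange}), and the iterates are chosen in the compact set on which the assumptions are made (Remark \ref{rem_branch} and Example \ref{ex}).

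The ingredients are classical. The estimate in the lemma is the one behind the usual proof of the implicit function theorem. Roots of estimating equations are obtained by contraction in \cite{yuan,jacod}, and are localised by an identifiability condition in \cite[Theorem 2.7]{jacod}. That a vanishing derivative removes the effect of a first-step estimator is explained in \cite[Section 6]{newey}. Closest to our treatment of the iteration is \cite[Remark 1]{jiang}, which observes that only a neighbourhood of the true parameter matters once the first iterate is consistent; that paper assumes a differentiable solution map. Our contribution is the reduction of the results of \cite{smom} to a single local estimate in both parameters.

\vspace{2mm}

\noindent\emph{Notation.} We write $\Vert\cdot\Vert$ for the Euclidean norm and for the associated operator norm, and $\mathrm{vec}(M)$ for the vector of entries of a matrix $M$. A prime denotes a derivative in $x$. The symbol $\frac{\partial}{\partial\theta}$ gives a column gradient for scalar functions and a Jacobian for vector-valued ones. The Jacobian in the pair $z=(\theta,\eta)$ is denoted by $D$.

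\section{Elements of Stein's Method of Moments}

We recall the setting of \cite{smom}. Let $\Theta\subset\R^p$ be open and convex. For $\theta\in\Theta$, let $\PP_\theta$ have a positive differentiable density $p_\theta$ on $(a,b)$, where $-\infty\le a<b\le\infty$. Given a differentiable function $\tau_\theta$, the Stein operator of the density approach (see \cite{ley}) is
\begin{align}\label{operator}
\A_\theta f(x)=\frac{(\tau_\theta(x)p_\theta(x)f(x))'}{p_\theta(x)}.
\end{align}
It acts on vector-valued functions componentwise. If $\tau_\theta p_\theta f$ vanishes at both endpoints and its derivative is integrable, then $\A_\theta f$ has mean zero under $\PP_\theta$.

Let $\{X_n,n\in\mathbb Z\}$ be strictly stationary and ergodic with marginal law $\PP_{\theta_0}$, and let $X\sim\PP_{\theta_0}$. For test functions $f_\eta:(a,b)\to\R^p$ indexed by $\eta\in\Theta$, put
\begin{align*}
S_n(\theta,\eta)=\frac1n\sum_{i=1}^n\A_\theta f_\eta(X_i),\qquad S(\theta,\eta)=\E[\A_\theta f_\eta(X)].
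\end{align*}
Given a first-step estimator $\tilde\theta_n$, a \emph{Stein estimator} $\hat\theta_n$ is obtained by solving
\begin{align}\label{twostep}
S_n(\hat\theta_n,\tilde\theta_n)=0.
\end{align}
Fixed test functions are the special case in which $f_\eta=f$ for all $\eta$, and one may then take $\tilde\theta_n=\theta_0$.

\section{Asymptotic Theory}

\subsection{Existence, consistency and asymptotic normality}

One set of assumptions serves for all results. The particular form \eqref{operator} of the operator is not used in this subsection.

\begin{Assumption}\label{ass}
The set $K\subset\Theta$ is compact and convex and contains $\theta_0$. For all $\theta,\eta\in K$ and $x\in(a,b)$:
\begin{description}
\item[(a)] $S(\theta,\eta)=0$ if and only if $\theta=\theta_0$.
\item[(b)] $\A_\theta f_\eta(x)=M_\eta(x)g(\theta)$, where the $p\times q$ matrix $M_\eta(x)$ is measurable in $x$ and continuously differentiable in $\eta$, and the $\R^q$-valued function $g$ is continuously differentiable. The matrix $G=\E[M_{\theta_0}(X)]\frac{\partial}{\partial\theta}g(\theta)\vert_{\theta=\theta_0}$ is invertible.
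\item[(c)] $\Vert M_\eta(x)\Vert+\Vert\frac{\partial}{\partial\eta}\mathrm{vec}(M_\eta(x))\Vert\le F(x)$, for a fixed function $F$ with $\E[F(X)]<\infty$.
\end{description}
\end{Assumption}

Each of the three sets of assumptions in \cite{smom} implies Assumption \ref{ass}. Under \cite[Assumption 3.1]{smom} or \cite[Assumption 3.8]{smom}, take for $K$ a small closed ball around $\theta_0$. Under \cite[Assumption 3.14]{smom}, take the set called $\Theta_0$ there. That assumption also asks for $\E[M_\theta(X)]\frac{\partial}{\partial\theta}g(\theta)$ to be invertible at every $\theta\in\Theta_0$, which we shall not need.

\begin{Lemma}\label{lem}
Let Assumption \ref{ass} hold and let $\epsilon>0$. For every sufficiently small $r>0$ there are events $A_n$, which almost surely occur for all large $n$, such that the following holds on $A_n$, with $B=\{\theta\in K:\Vert\theta-\theta_0\Vert\le r\}$.
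\begin{description}
\item[(a)] If $\theta,\eta\in K$ and $S_n(\theta,\eta)=0$, then $\Vert\theta-\theta_0\Vert<r$.
\item[(b)] $\Vert G^{-1}S_n(\theta_0,\eta)\Vert\le\epsilon r$ for all $\eta\in K$.
\item[(c)] For all $\theta_1,\theta_2,\eta_1,\eta_2\in B$,
\begin{align}\label{key}
\big\Vert\theta_1-\theta_2-G^{-1}\big(S_n(\theta_1,\eta_1)-S_n(\theta_2,\eta_2)\big)\big\Vert\le\epsilon\big(\Vert\theta_1-\theta_2\Vert+\Vert\eta_1-\eta_2\Vert\big).
\end{align}
\end{description}
\end{Lemma}

We call a sequence of random vectors $\hat\theta_n$ a \emph{Stein estimator in $K$} if, with probability tending to one, $\hat\theta_n$ lies in $K$ and solves \eqref{twostep}.

\begin{Theorem}\label{thm_basic}
Let Assumption \ref{ass} hold with $\theta_0$ in the interior of $K$, and let $\tilde\theta_n\to_{\PP}\theta_0$.
\begin{description}
\item[(a)] A Stein estimator in $K$ exists. Any two of them agree with probability tending to one, and each is consistent. If $\tilde\theta_n\to\theta_0$ almost surely, then $\hat\theta_n$ can be chosen so that, almost surely, it solves \eqref{twostep} for all large $n$ and converges to $\theta_0$.
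\item[(b)] If $\sqrt n(\tilde\theta_n-\theta_0)$ is uniformly tight and $\sqrt nS_n(\theta_0,\theta_0)\to_DN(0,\Psi)$, then every Stein estimator in $K$ satisfies $\sqrt n(\hat\theta_n-\theta_0)\to_DN(0,G^{-1}\Psi G^{-\top})$.
\end{description}
\end{Theorem}

The solution selected in \cite{smom} is $h(n^{-1}\sum_iM_{\tilde\theta_n}(X_i))$, where $h$ is continuous near $\E[M_{\theta_0}(X)]$ and takes the value $\theta_0$ there. It is a Stein estimator in $K$, by the ergodic theorem and the bound $\Vert M_\eta-M_{\theta_0}\Vert\le F\Vert\eta-\theta_0\Vert$ for $\eta\in K$. Part (a) therefore contains \cite[Theorems 3.2 and 3.9]{smom}.

Part (b) contains \cite[Theorem 3.4]{smom}. That theorem concerns fixed test functions and assumes the hypotheses of the following central limit theorem \cite{gordin,hannan} for $Y_n=\mathrm{vec}(M(X_n)-\E[M(X)])$. Let $\{Y_n\}$ be strictly stationary, ergodic, centred and square integrable, and put $H_j=\E[Y_0\,\vert\,Y_{-j},Y_{-j-1},\ldots]$. If $H_j\to0$ in $L^2$ and $\sum_{j\ge0}\Vert H_j-H_{j+1}\Vert_{L^2}<\infty$, then $n^{-1/2}\sum_{i=1}^nY_i\to_DN(0,\sum_{j\in\mathbb Z}\E[Y_0Y_j^\top])$. Since $\sqrt nS_n(\theta_0,\theta_0)$ is a fixed linear image of this sum, part (b) applies with $\Psi=\sum_{j\in\mathbb Z}\E[\A_{\theta_0}f(X_0)\A_{\theta_0}f(X_j)^\top]$.

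\subsection{Optimal functions}\label{sec_opt}

From now on, the observations are i.i.d., $p_\theta$ is differentiable in $\theta$, and the $f_\theta$ are the \emph{optimal functions} of \cite{smom}. All that we use is their defining property
\begin{align}\label{score}
\A_\theta f_\theta(x)=s_\theta(x),\qquad\text{where } s_\theta(x)=\frac{\partial}{\partial\theta}\log p_\theta(x).
\end{align}
Thus $S_n(\theta,\theta)=0$ is the likelihood equation. The next result is the efficiency theorem \cite[Theorem 3.10]{smom}.

\begin{Theorem}\label{thm_eff}
Let Assumption \ref{ass} hold with $\theta_0$ in the interior of $K$. Suppose that
\begin{itemize}
\item[(i)] $\sqrt n(\tilde\theta_n-\theta_0)$ is uniformly tight;
\item[(ii)] the operator is given by \eqref{operator} and $\tau_\theta$ is differentiable in $\theta$ (see Remark \ref{rem_interchange});
\item[(iii)] $W(x)=\frac{\partial}{\partial\theta}\big(\tau_\theta(x)p_\theta(x)f_{\theta_0}(x)\big)\big\vert_{\theta=\theta_0}$ tends to $0$ as $x\to a$ and as $x\to b$;
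\item[(iv)] the Fisher information $I_{\mathrm{ML}}(\theta_0)=\E[s_{\theta_0}(X)s_{\theta_0}(X)^\top]$ is finite.
\end{itemize}
Then every Stein estimator in $K$ satisfies $\sqrt n(\hat\theta_n-\theta_0)\to_DN(0,I_{\mathrm{ML}}^{-1}(\theta_0))$.
\end{Theorem}

\begin{Remark}\label{rem_interchange}
In order to apply (iii), the proof in \cite{smom} interchanges the derivatives in $\theta$ and $x$, in the sense that
\begin{align}\label{interchange}
W(v)-W(u)=\int_u^v\frac{\partial}{\partial\theta}\big(\tau_\theta p_\theta f_{\theta_0}\big)'(x)\Big\vert_{\theta=\theta_0}\,dx,\qquad a<u<v<b.
\end{align}
We use \eqref{interchange} at the same step and regard it as part of (ii). It follows from the other hypotheses whenever $p_\theta(x)$ is jointly continuous in $(\theta,x)$; see Appendix \ref{app_interchange}.
\end{Remark}

We turn to the iteration, in which each estimate supplies the test function for the next:
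\begin{align}\label{iteration}
S_n\big(\hat\theta_n^{(m+1)},\hat\theta_n^{(m)}\big)=0,\qquad m\ge0.
\end{align}
The following result contains \cite[Theorem 3.15]{smom}.

\begin{Theorem}\label{thm_mle}
Let Assumption \ref{ass} hold. There are events $A_n$ with $\PP(A_n)\to1$ on which the likelihood equation has at most one solution in $K$, and every sequence in $K$ that satisfies \eqref{iteration} converges to such a solution $\hat\theta_n^{(\infty)}$, with
\begin{align*}
\big\Vert\hat\theta_n^{(m)}-\hat\theta_n^{(\infty)}\big\Vert\le2^{2-m}\big\Vert\hat\theta_n^{(2)}-\hat\theta_n^{(1)}\big\Vert,\qquad m\ge1.
\end{align*}
In particular, suppose that with probability tending to one the MLE exists and is characterised by the likelihood equation. Then, with probability tending to one, all these sequences converge to the MLE.
\end{Theorem}

The last conclusion also holds if the likelihood equation has several solutions, provided that the MLE is a consistent solution and $\theta_0$ is interior to $K$.

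\begin{Remark}\label{rem_branch}
Equation \eqref{iteration} can have solutions outside $K$, where nothing has been assumed. The proof in \cite{smom} excludes them by using an update map with values in $K$, and Theorem \ref{thm_mle} states this convention openly. If $\theta_0$ is interior to $K$, then on $A_n$ a sequence in $K$ exists from every starting value in $K$, so its existence need not be assumed as it is in \cite{smom}. If, in addition, $\A_\theta f_\eta$ is affine in $\theta\in\Theta$, then on $A_n$ no sequence that starts in $K$ can leave it. Both statements are proved in Appendix \ref{app_branch}.
\end{Remark}

For general operators the convention cannot be omitted.

\begin{Example}[Gaussian distribution]\label{ex}
Let $\PP_\theta=N(\theta,1)$ with $\Theta=\R$, $\theta_0=0$ and $K=[-1,1]$. Take $\tau_\theta(x)=e^{c(\theta)x}$, where $c(\theta)=\max(\theta-1,0)^2\sin\theta$. The optimal functions are $f_\eta(x)=-e^{-c(\eta)x}$, and
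\begin{align*}
\A_\theta f_\eta(x)=\big(x-\theta-c(\theta)+c(\eta)\big)e^{(c(\theta)-c(\eta))x}.
\end{align*}
For $\theta,\eta\in K$ this equals $x-\theta$, and both Assumption \ref{ass} and \cite[Assumption 3.14]{smom} hold. However, $\theta+c(\theta)$ is unbounded above and below as $\theta\to\infty$. For every sample and every $\eta$, the continuous function $S_n(\cdot,\eta)$ therefore has arbitrarily large zeros. Hence \eqref{iteration} always has a solution sequence that starts at $0$ and tends to infinity.
\end{Example}

\section{Discussion}

The largest saving is in Theorem \ref{thm_mle}. Two successive instances of \eqref{iteration} are substituted into \eqref{key}, and this replaces the construction and analysis of the update map. For Theorem \ref{thm_eff} the saving is more modest. The same inequality replaces the analysis of the Taylor remainders, whereas the identity $G=-I_{\mathrm{ML}}(\theta_0)$ is obtained by the calculation in \cite{smom}. That identity is the only step in Appendix \ref{app_proofs} that uses the form \eqref{operator} or the fact that the data are real-valued. Lemma \ref{lem} and Theorems \ref{thm_basic} and \ref{thm_mle} therefore hold unchanged for discrete or multivariate Stein operators satisfying the same assumptions. Theorem \ref{thm_mle} does not use independence either; for stationary ergodic data its limit solves the marginal likelihood equation.

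\appendix

\section{Further details for Section \ref{sec_opt}}

This appendix justifies the two remarks. It is not used in the proofs of the theorems.

\subsection{Interchange of derivatives}\label{app_interchange}

Suppose that $p_\theta(x)$ is jointly continuous. Let $x\in[u,v]$, $\theta\in K$, $t=\Vert\theta-\theta_0\Vert$ and $s=s_{\theta_0}$, and let $C$ denote constants that do not depend on $x$ or $\theta$. The score $s_\theta=M_\theta g(\theta)$ is Lipschitz in $\theta$ with constant $CF$. Hence $L=\log(p_\theta/p_{\theta_0})$ satisfies $\vert L\vert\le t\Vert s\Vert+Ct^2F$. By continuity $L$ is also bounded, so that
\begin{align*}
\vert e^L-1\vert\le C\min(1,\vert L\vert)\le Ct\big(\Vert s\Vert+\sqrt F\big).
\end{align*}
It follows that
\begin{align*}
\big((\tau_\theta p_\theta-\tau_{\theta_0}p_{\theta_0})f_{\theta_0}\big)'=p_\theta M_{\theta_0}\big(g(\theta)-g(\theta_0)\big)+(p_\theta-p_{\theta_0})s
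\end{align*}
has norm at most $Ct(F+\Vert s\Vert^2)p_{\theta_0}$, which is integrable by (iv). An everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{rudin}. We may thus integrate over $[u,v]$, divide by $t$ and let $\theta\to\theta_0$ along each coordinate direction. Dominated convergence gives \eqref{interchange}.

\subsection{Existence of the iterates}\label{app_branch}

We use three properties of the Brouwer degree on a ball \cite[Theorem 3.1]{deimling}: it is invariant under homotopies without zeros on the boundary, it equals one for the identity map minus the centre, and a map of non-zero degree has a zero. Brouwer's fixed point theorem was used for a similar purpose in \cite{aitchison}.

Apply Lemma \ref{lem} with $\epsilon=1/3$ and $r$ so small that $B$ is a full ball, and work on $A_n$. By part (a), none of the maps $G^{-1}S_n(\cdot,\eta)$, $\eta\in K$, vanishes on $\partial B$. As $K$ is convex, they all have the same degree. By parts (b) and (c), the map with $\eta=\theta_0$ differs from $\theta\mapsto\theta-\theta_0$ by at most $2r/3$ on $B$, so this degree is one. Hence $S_n(\cdot,\eta)$ has a zero in $B$ for every $\eta\in K$, and the iteration can always be continued in $K$. In the affine case, the zeros of $S_n(\cdot,\eta)$ in $\Theta$ form a convex set. This set meets $B$ and avoids $\partial B$, so it lies in $B$.

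\section{Proofs}\label{app_proofs}

\subsection{Proof of Lemma \ref{lem}}

We need the uniform law of large numbers (see \cite[Theorem 16(a)]{ferguson} for i.i.d.\ data). Let $\phi(z,x)$ be measurable in $x$, continuous in $z$ on a compact subset of a Euclidean space, and bounded in norm by a $\PP_{\theta_0}$-integrable function of $x$. Then, almost surely, $n^{-1}\sum_{i=1}^n\phi(z,X_i)\to\E[\phi(z,X)]$ uniformly in $z$. The usual proof works for ergodic data. By dominated convergence, each $z$ has a neighbourhood on which the oscillation of $\phi(\cdot,X)$ has mean less than a given $\gamma>0$. Finitely many of these neighbourhoods cover the set. The ergodic theorem, applied at their centres and to their oscillations, bounds the upper limit of the uniform error by $2\gamma$.

\begin{proof}[Proof of Lemma \ref{lem}]
The function $M_\eta(x)g(\theta)$ and its Jacobian are continuous in $z=(\theta,\eta)\in K^2$ and bounded by a multiple of $F(x)$. Hence $S$ is continuously differentiable, with derivative taken under the expectation, and
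\begin{align*}
\Delta_n=\sup_{K^2}\big(\Vert S_n-S\Vert+\Vert DS_n-DS\Vert\big)\longrightarrow0\quad\text{almost surely}.
\end{align*}
Put $J=DS(\theta_0,\theta_0)$. Its $\theta$-block is $G$. Its $\eta$-block annihilates $\eta-\theta_0$ for every $\eta\in K$, because $S(\theta_0,\cdot)$ vanishes on the convex set $K$. Thus
\begin{align}\label{J}
J(z_1-z_2)=G(\theta_1-\theta_2)\qquad\text{for } z_i=(\theta_i,\eta_i)\in K^2.
\end{align}
Take $r$ so small that $\Vert G^{-1}(DS-J)\Vert\le\epsilon/2$ on $B^2$. By Assumption \ref{ass}(a), there is a $\delta>0$ such that $\Vert S\Vert\ge\delta$ on the compact set $\{z\in K^2:\Vert\theta-\theta_0\Vert\ge r\}$. Decrease $\delta$ until $\delta\Vert G^{-1}\Vert\le\epsilon\min(r,1/2)$, and let $A_n=\{\Delta_n<\delta\}$.

On $A_n$, the function $S_n$ has no zero in that compact set, which is (a). Part (b) follows from $S(\theta_0,\eta)=0$. Finally, the Jacobian of $z\mapsto G^{-1}(S_n(z)-Jz)$ has norm at most $\epsilon$ on the convex set $B^2$. The mean value inequality and \eqref{J} give (c).
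\end{proof}

\subsection{Proof of Theorem \ref{thm_basic}}

\begin{proof}
(a) Apply Lemma \ref{lem} with $\epsilon=1/3$ and $r$ so small that $B$ is a full ball. Let $C_n=A_n\cap\{\tilde\theta_n\in B\}$, so that $\PP(C_n)\to1$. On $C_n$, the map $T(\theta)=\theta-G^{-1}S_n(\theta,\tilde\theta_n)$ has Lipschitz constant $1/3$ on $B$ by \eqref{key}, and it moves $\theta_0$ by at most $r/3$ by Lemma \ref{lem}(b). It is therefore a contraction of $B$ into itself. Let $\hat\theta_n$ be its fixed point $\lim_kT^k(\theta_0)$ on $C_n$, and an arbitrary constant elsewhere. This is measurable, as a limit of measurable functions, and by Lemma \ref{lem}(a) it is on $C_n$ the only solution of \eqref{twostep} in $K$. If $\tilde\theta_n\to\theta_0$ almost surely, then almost surely $C_n$ occurs for all large $n$. Both forms of consistency now follow from Lemma \ref{lem}(a), applied along a sequence of radii tending to zero.

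(b) Put $U_n=\sqrt n(\hat\theta_n-\theta_0)$, $V_n=\sqrt n(\tilde\theta_n-\theta_0)$ and $Z_n=-\sqrt n\,G^{-1}S_n(\theta_0,\theta_0)$. Fix $\epsilon\in(0,1/2)$. With probability tending to one, \eqref{key} applies to the points $(\hat\theta_n,\tilde\theta_n)$ and $(\theta_0,\theta_0)$, and yields $\Vert U_n-Z_n\Vert\le\epsilon(\Vert U_n\Vert+\Vert V_n\Vert)$. Since $\Vert U_n\Vert\le\Vert U_n-Z_n\Vert+\Vert Z_n\Vert$, this implies
\begin{align*}
\Vert U_n-Z_n\Vert\le2\epsilon\big(\Vert Z_n\Vert+\Vert V_n\Vert\big).
\end{align*}
The sequences $Z_n$ and $V_n$ are uniformly tight and $\epsilon$ is arbitrary, so $U_n-Z_n\to_{\PP}0$. Hence $U_n$ has the same limit law as $Z_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_eff}}

\begin{proof}
By \eqref{score}, $\sqrt nS_n(\theta_0,\theta_0)=n^{-1/2}\sum_{i=1}^ns_{\theta_0}(X_i)$. The summands are centred by Assumption \ref{ass}(a). By (i), (iv) and the central limit theorem, Theorem \ref{thm_basic}(b) applies with $\Psi=I_{\mathrm{ML}}(\theta_0)$. It remains to identify $G$. We have $(\tau_\theta p_\theta f_{\theta_0})'=p_\theta M_{\theta_0}g(\theta)$ and $M_{\theta_0}g(\theta_0)=s_{\theta_0}$, so the product rule turns \eqref{interchange} into
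\begin{align*}
W(v)-W(u)=\int_u^v\Big(M_{\theta_0}(x)\frac{\partial}{\partial\theta}g(\theta)\Big\vert_{\theta=\theta_0}+s_{\theta_0}(x)s_{\theta_0}(x)^\top\Big)p_{\theta_0}(x)\,dx.
\end{align*}
Letting $u\to a$ and $v\to b$ and using (iii), we obtain $0=G+I_{\mathrm{ML}}(\theta_0)$. Therefore $G^{-1}\Psi G^{-\top}=I_{\mathrm{ML}}^{-1}(\theta_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_mle}}

\begin{proof}
Apply Lemma \ref{lem} with $\epsilon=1/3$ and work on $A_n$. For two zeros $(\theta_1,\eta_1)$ and $(\theta_2,\eta_2)$ of $S_n$ in $B^2$, inequality \eqref{key} rearranges to
\begin{align}\label{half}
\Vert\theta_1-\theta_2\Vert\le\tfrac12\Vert\eta_1-\eta_2\Vert.
\end{align}
By Lemma \ref{lem}(a), all iterates $\hat\theta_n^{(m)}$ with $m\ge1$ lie in $B$. Hence
\begin{align*}
\big\Vert\hat\theta_n^{(m+1)}-\hat\theta_n^{(m)}\big\Vert\le\tfrac12\big\Vert\hat\theta_n^{(m)}-\hat\theta_n^{(m-1)}\big\Vert,\qquad m\ge2.
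\end{align*}
Summing the geometric series gives convergence at the stated rate. Letting $m\to\infty$ in \eqref{iteration} shows that the limit solves the likelihood equation $S_n(\theta,\theta)=0$. Any two solutions of this equation in $K$ lie in $B$, again by Lemma \ref{lem}(a), and they coincide by \eqref{half} with $\eta_i=\theta_i$.
\end{proof}

\end{document}
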